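# Steering Populations with Zero Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-term fairness is often certified by bounding *distortion*, the cumulative violation of a fairness criterion. We ask what such a certificate rules out for the population itself, in the replicator model of Yin, Raab, Liu and Liu (2023). Suppose that the likelihood ratio of the feature somewhere exceeds an explicit constant, as it does for Gaussian features. Then threshold classifiers that satisfy demographic parity exactly in every round can move $n$ groups to any qualification rates with the same ranking, and to no others. The condition is sharp, and $\Theta(n\log(1/\delta))$ rounds are needed in the worst case for rates separated by a small $\delta$. Changing the ranking in $H$ rounds costs exponentially small distortion, and we characterize the exponent. Under equal opportunity or equalized odds the cost is $H^{-1+o(1)}$. In groups of finite size $N$, the ranking can be changed with zero distortion in $\Theta(\log N)$ rounds.

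## 1 Introduction

A classifier that is deployed repeatedly changes the population that it classifies. Yin et al. (2023) treat this feedback as constrained reinforcement learning, in which an agent minimizes cumulative loss while keeping distortion small. Their agents learn to steer populations that follow replicator dynamics, and are allowed some distortion while doing so.

We ask the converse question: *to which states can a population be driven with no distortion at all?* The answer describes what a perfect record of compliance guarantees, whatever the classifier is optimizing.

Our primary contribution is to show that, for sufficiently informative features, **exact demographic parity preserves the ranking of the groups and nothing else**. Qualification rates $(0.50,0.51)$ can be turned into exactly $(0.01,0.99)$, and back, while both groups are accepted at the same rate in every round. The same holds for any number of groups, although the classifier chooses only one number per round. We find the exact condition on the features and the optimal order of the number of rounds (Theorem 3.4). The population's utilities need not be known in advance (Corollary 3.5).

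Our secondary contributions show that the protection of the ranking is itself weak. An exponentially small violation removes it (Theorem 3.7), and so does sampling noise (Theorem 3.8).

### 1.1 Related Work

**Dynamics of Fairness.** The population model is due to Raab and Liu (2021), the closest earlier work. They show that disparities persist under group-independent thresholds, remove them with a feedback rule that violates equalized odds, and simulate a myopic classifier under demographic parity. That parity constraints can have harmful effects is known from Coate and Loury (1993) and Liu et al. (2018). Mouzannar et al. (2019) and Zhang et al. (2020) analyze the equilibria of myopic fair policies.

More recently, Rateike et al. (2024) and Somerstep et al. (2024) design policies with fair steady states, and Jabbari and Wang (2026) study the utility lost to fairness over time. Pokharel et al. (2025) show that sampling noise can separate identical groups under a fixed rule. These works concern particular policies, objectives or steady states. We determine the set of states reachable by all fair threshold policies.

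**Control of Ensembles.** Steering many points with a common control has been studied for continuous-time flows (Cuchiero et al., 2020; Agrachev and Sarychev, 2022). On the line, Li et al. (2023) approximate every continuous increasing function using suitable families of vector fields closed under translation and change of sign. Our maps take steps of fixed size, and their inverses are unavailable. Those results therefore do not apply, and their conclusion fails below our threshold.

We borrow two ideas. Bounding the length of a composition through the variation of its log-derivative follows Denjoy's distortion estimate; Li et al. use the same quantity. Using expansion to amplify a tiny control is the targeting idea of Shinbrot et al. (1990).

## 2 Problem Formulation

An individual has a feature $X\in\mathbb R$, a label $Y\in\{-1,1\}$ and a group $G\in[n]$.

**Assumption 2.1 (Well-behaved feature).** Given $Y=y$, the feature has a positive $C^1$ density $\varphi_y$ that does not depend on the group. The ratio $\varphi_1/\varphi_{-1}$ is strictly increasing.

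**State and Action.** The state is the vector $q\in(0,1)^n$ of qualification rates $q_g=\Pr(Y{=}1\mid G{=}g)$. We also describe it by the log-odds $x_g=\log\frac{q_g}{1-q_g}$.

An action assigns each group a threshold in $[-\infty,\infty]$. We index a threshold by its false-positive rate $f\in[0,1]$ and write $R(f)$ for its true-positive rate. Then $R$ is an increasing, strictly concave bijection of $[0,1]$. It is $C^2$ on $(0,1)$, and $R'$ is the likelihood ratio at the threshold. Put
$$L=R'(0+)=\sup\varphi_1/\varphi_{-1}\in(1,\infty].$$
The features $X\sim\mathcal N(Y,1)$ of Yin et al. have $L=\infty$.

**Dynamics.** An individual with label $y$ and decision $\hat y$ receives utility $U_{y,\hat y}$. The fitness $W^g_y$ is the average utility of label $y$ in group $g$. The replicator update multiplies the odds of $q_g$ by $W^g_1/W^g_{-1}$.

**Assumption 2.2 (Utilities).** $U_{-1,1}>U_{1,1}>U_{1,-1}>U_{-1,-1}>0$.

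This is the ordering described by Yin et al.: acceptance is preferred, qualification is costly for the accepted, and neither label is dominant. Define the positive constants
$$a=\frac{U_{1,1}}{U_{1,-1}}-1,\quad b=\frac{U_{-1,1}}{U_{-1,-1}}-1,\quad A=\log\frac{U_{1,-1}}{U_{-1,-1}},\quad B=\log\frac{U_{-1,1}}{U_{1,1}},$$
and let $\kappa=b/a>1$. The dynamics become
$$x_g[t+1]=x_g[t]+h(f_g[t]),\qquad h(f)=A+\log\frac{1+aR(f)}{1+bf}.$$
Here $h(0)=A$ and $h(1)=-B$. Let $M=\max|h|$.

**Disparity and Distortion.** Group $g$ is accepted at rate $\beta_g=q_gR(f_g)+(1-q_g)f_g$. The disparity $\mathscr D$ of a round is the maximum, over pairs of groups, of

- $\frac12(\beta_g-\beta_{g'})^2$ for demographic parity (DP);
- $\frac12(R(f_g)-R(f_{g'}))^2$ for equal opportunity (EOp);
- $\frac12(R(f_g)-R(f_{g'}))^2+\frac12(f_g-f_{g'})^2$ for equalized odds (EO).

Distortion is the sum of the disparities over all rounds. For two groups, it is the distortion of Yin et al. when no disparity is allowed. Zero EOp or EO distortion forces equal thresholds, and so preserves every difference $x_g-x_{g'}$. Unless we say otherwise, distortion refers to DP.

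**Rankings.** States $q,q'$ have the *same ranking* if $\operatorname{sign}(q_g-q_{g'})=\operatorname{sign}(q'_g-q'_{g'})$ for all pairs of groups. A state is *$\delta$-separated* if the distinct values among $0,q_1,\dots,q_n,1$ differ by at least $\delta$. The *gaps* of $x_1<\dots<x_n$ are $\gamma_i(x)=x_{i+1}-x_i$. We write $\|\cdot\|$ for the maximum norm.

## 3 Algorithms and Analysis

All proofs are in Appendix A.

### 3.1 Steering by Quotas

An action with zero disparity is determined by the common acceptance rate $\beta\in[0,1]$, which we call a *quota*. For a group with rate $q$ and log-odds $x$, let $f(x,\beta)$ be the unique solution of $qR(f)+(1-q)f=\beta$. Every group is then moved by the same map,
$$F_\beta(x)=x+h(f(x,\beta)),$$
which is jointly continuous in $(x,\beta)$. A *word* $w$ is a composition of $|w|$ such maps, applied coordinatewise.

We call $F_0(x)=x+A$ and $F_1(x)=x-B$ *shifts*. Any point $x$ can be brought into $I=[-M,M]$ by $O(1+|x|)$ shifts, and likewise by their inverses. Finally, let
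$$v_-(\beta)=h(\beta),\qquad v_+(\beta)=h(R^{-1}(\beta)).$$

**Lemma 3.1 (Quota maps).**

(a) Each $F_\beta$ is a $C^2$ diffeomorphism of $\mathbb R$ with $\frac1{1+a}\le F_\beta'\le1+b$. The total variation of $\log F'_\beta$ is at most a constant $V=V(U)$.

(b) For $\beta$ in a compact subset of $(0,1)$ and $x\neq0$, both $F_\beta'(x)-1$ and $F_\beta(x)-x-v_{\operatorname{sign}x}(\beta)$ are $O(e^{-|x|})$.

(c) $\sup_\beta|F'_\beta(x)-1|\to0$ as $|x|\to\infty$.

(d) Some quota $\beta_e$ has $F_{\beta_e}'>1$ everywhere. If $L>\kappa$, some quota $\beta_c$ has $F_{\beta_c}'<1$ everywhere. If $L\le\kappa$, then $h$ is decreasing and $F'_\beta\ge1$ for all $\beta$.

(e) The function $h$ has a unique zero $f^*$, and $h'(f^*)<0$. Near $f=1$, $h'$ is bounded above by a negative constant.

#### 3.1.1 Explicit Construction

The expanding quota $\beta_e$ pushes groups apart, and the contracting quota $\beta_c$ does so in reversed time. We use them to spread out both the initial state and the target.

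**Lemma 3.2 (Spreading).** Let $\delta\le1\le\Lambda$, and let $x_1<\dots<x_n$ have gaps at least $\delta$. There is a word $u$ of length $O(\|x\|+n\Lambda+n\log(1/\delta))$ such that $u(x)$ has gaps at least $\Lambda$. If $L>\kappa$, the same holds with $u^{-1}(x)$ in place of $u(x)$.

Suppose now that a wide gap straddles the origin. By Lemma 3.1(b), a quota changes that gap by about $v_+-v_-$ and hardly affects the others. One scalar control can therefore adjust the gaps one at a time. A fixed-point argument removes the remaining error.

**Lemma 3.3 (Connecting).** If $L>\kappa$, there is a constant $C_1=C_1(U,R)$ with the following property. Let $z,z'$ be increasing $n$-tuples with gaps at least $\Lambda\ge1$, and put $Z=n\Lambda+\|z\|+\|z'\|$. If $C_1nZe^{-\Lambda/3}\le1$, then for every $H\ge C_1Z$ some word of length $H$ maps $z$ to $z'$.

> **Algorithm 1.** Input: $\delta$-separated states with the same ranking and log-odds $x,x'$.
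>
> 1. Merge tied groups, sort them, and set $\Lambda=K\log(1/\delta)$ for a large constant $K$.
> 2. Find words $u,u'$ such that $z=u(x)$ and $z'=(u')^{-1}(x')$ have gaps at least $\Lambda$.
> 3. Find a word $w$ with $w(z)=z'$.
> 4. Play $u$, then $w$, then $u'$.

#### 3.1.2 Analysis

**Theorem 3.4 (Reachability).** Every sequence of actions with zero distortion preserves the ranking. Moreover:

(i) If $L>\kappa$, there is $C=C(U,R)$ such that, for every $n\ge1$, any $\delta$-separated state can be moved to any other $\delta$-separated state with the same ranking, with zero distortion. This can be done in exactly $H$ rounds for every $H\ge Cn\log(1/\delta)$.

(ii) There is $c=c(U)>0$ such that, for every $n\ge2$ and $\delta\le(6n)^{-2}$, some such pair of states requires at least $cn\log(1/\delta)$ rounds.

(iii) If $L\le\kappa$, no action with zero disparity decreases any difference $|x_g-x_{g'}|$.

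Thus all states with the initial ranking are reachable if and only if $L>\kappa$. Infinite thresholds are not essential: part (i) also holds with finite ones.

Regret also says little about such steering. With losses in $[0,1]$, any trajectory can be preceded by an excursion to the target and back. Over any horizon, this adds no distortion and only $O(n\log(1/\delta))$ loss.

The classifier of Yin et al. observes the distribution of $(X,Y,G)$, and hence $q$ and $R$, but does not know the dynamics. That information suffices.

**Corollary 3.5 (Unknown dynamics).** The bound of Theorem 3.4(i), with a larger $C$, is attained by a policy that observes $q$ and $R$ and is not given $U$.

### 3.2 Changing the Ranking

Let $\mathrm{Dist}_H(q,q')$ be the infimum of the distortion over all sequences of $H$ actions that move $q$ to $q'$. Define the fastest rates of fair contraction and expansion,
$$\lambda_c=\lim_{k\to\infty}\frac1k\sup_{|w|=k,\;x}\big(-\log w'(x)\big),\qquad \lambda_e=\lim_{k\to\infty}\frac1k\sup_{|w|=k,\;x}\log w'(x).$$
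The limits exist by subadditivity and are finite by Lemma 3.1(a). Both are positive when $L>\kappa$, since one can repeatedly shift a point into $I$ and play $\beta_c$, respectively $\beta_e$.

**Assumption 3.6 (Moments).** For each $y$, the ratio $\varphi_y(X)/\varphi_{-y}(X)$ has finite moments of all orders when $X\sim\varphi_{-y}$.

This holds for $X\sim\mathcal N(Y,1)$, where the ratios are $e^{\pm2X}$. We use it only for lower bounds.

**Theorem 3.7 (Minimal distortion).** Suppose Assumption 3.6 holds and $q$ has no ties. Let $q'$ either have all coordinates equal (*parity*), or have no ties and a different ranking from $q$ (*reordering*).

(i) For DP with $L>\kappa$, we have $\mathrm{Dist}_H(q,q')=e^{-(2\lambda+o(1))H}$, where
$$\lambda=\lambda_c\ \text{ for parity},\qquad \lambda=\frac{\lambda_c\lambda_e}{\lambda_c+\lambda_e}\ \text{ for reordering}.$$

(ii) For DP with $L\le\kappa$, and for EOp and EO with any $L$, we have $\mathrm{Dist}_H(q,q')=H^{-1+o(1)}$.

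The exponent for reordering does not depend on the number of groups, the permutation or the two states.

### 3.3 Finite Populations

Suppose that each group has $N$ members. If $q_g^+$ is the replicator update, the next rate is $\mathrm{Binomial}(N,q_g^+)/N$, independently across groups. Acceptance rates and disparities are computed from the current state as before.

**Theorem 3.8 (Finite populations).** Fix $q,q'\in(0,1)^n$, where $q'$ has no ties, and fix $\varepsilon>0$.

(i) If $L>\kappa$, there is $C$ such that the following holds for all large $N$. With probability at least $1-\varepsilon$, some zero-distortion policy moves $q$ to within $C/\sqrt N$ of $q'$ in at most $C\log N$ rounds.

(ii) There is $c>0$ such that, under every zero-distortion policy, all strict inequalities among the initial rates persist for $c\log N$ rounds with probability $1-o(1)$.

The policy in (i) compresses the groups to the scale of the noise, lets the noise reorder them, and amplifies the result.

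**Concluding remarks.** When $L>\kappa$, a record of exact demographic parity says almost nothing about where this population ends up, so conditions on the state must be imposed directly. Our results concern reaching a state. An unequal state can be revisited periodically, but cannot be held fixed with zero distortion, since that would require $f_g=f^*$ for all $g$. The construction also passes through rates very close to $0$ and $1$ when $n$ is large. We leave open whether it can be confined to an interval independent of $n$.

## A Proofs

In A.1–A.3, implicit constants depend only on $U$ and $R$. In A.4 and A.5, they may also depend on the fixed states and accuracy parameters, but not on $H$ or $N$.

### A.1 Proof of Theorem 3.4 and Corollary 3.5

Words are strictly increasing by Lemma 3.1(a), so they preserve the ranking. Part (iii) follows from Lemma 3.1(d).

**Part (i).** Tied groups move together, so we merge them and sort. Then $n\le1/\delta$ and $\delta\le1/2$. Both $x$ and $x'$ have norm at most $\log(1/\delta)$ and gaps at least $\delta$.

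Run Algorithm 1 with $K\ge2$. By Lemma 3.2, the words $u,u'$ have length $O(n\Lambda)$, uniformly in $K$. A round moves each point by at most $M$, so $Z=O(n\Lambda)$ as well. Hence
$$C_1nZe^{-\Lambda/3}=O\big(K\log(1/\delta)\,\delta^{K/3-2}\big).$$
For a large constant $K$, this is at most $1$ for all $\delta\le1/2$. If $C$ is large, then $H-|u|-|u'|\ge C_1Z$, and Lemma 3.3 supplies a word $w$ of that length.

**Part (ii).** Let $x_i=(i-1)/n$. Let $x'_1=0$, and let the gaps of $x'$ alternate $6\delta,\ 1/n,\ 6\delta,\dots$. All these points lie in $[0,1]$, where $dq/dx>1/6$ and $q\in[\frac12,\frac34]$. Both states are therefore $\delta$-separated.

Suppose $w(x)=x'$. By the mean value theorem, $w'$ takes the values $6n\delta,\ 1,\ 6n\delta,\dots$ at $n-1$ increasing points. Also $w'\to1$ at $-\infty$, by Lemma 3.1(c). The total variation of $\log w'$ is thus at least
$$(n-1)\log\frac1{6n\delta}\ \ge\ \frac{n-1}2\log\frac1\delta.$$
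Total variation is unchanged by an increasing change of variable. The chain rule and Lemma 3.1(a) therefore bound it by $V|w|$, which proves (ii). ∎

**Corollary 3.5.** Each round reveals the values $h(f_g)$. The quotas $0$ and $1$ reveal $A$ and $B$, and hence $\rho=e^{A+B}=\frac{1+b}{1+a}$. Since $1<\rho<\kappa<L$, we can choose $f$ with $R(f)>\rho f$. In the third round, play the quota that gives group 1 this false-positive rate. This reveals
$$e^{h(f)-A}=\frac{1+aR(f)}{1+(\rho-1)f+\rho fa}.$$
The right side is strictly increasing in $a$, because $R(f)(1+(\rho-1)f)>\rho f$. So $a$, $b$ and $h$ are now known. The ranking is unchanged, and by Lemma 3.1(a) the state is $c\delta^2$-separated for a constant $c>0$. Apply Theorem 3.4(i). ∎

### A.2 Proof of Lemma 3.2

There is $c>0$ with $F'_{\beta_e}\ge1+c$ on $[-M,M+1]$. If $x_i\in I$, the quota $\beta_e$ therefore increases $\gamma_i$ by at least $c\min(\gamma_i,1)$. Neither this quota nor a shift decreases any gap.

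For $i=1,\dots,n-1$ in turn, repeat the following $k$ times: shift the $i$-th point into $I$, then play $\beta_e$. Some $k=O(\Lambda+\log(1/\delta))$ makes every gap at least $\Lambda$.

It remains to count the shifts. We use $O(1+\|x\|)$ at the start, $O(1)$ between two plays of $\beta_e$ for the same $i$, and $O(1+\gamma_i)$ when passing from $i$ to $i+1$. Since gaps never decrease, these $\gamma_i$ sum to at most the final diameter. That diameter is at most $2\|x\|+2Mnk$, which gives the stated length.

If $L>\kappa$, then $F_{\beta_c}^{-1}$ has a continuous derivative greater than $1$ and moves points by at most $M$. The same argument applies to it and the inverse shifts. ∎

### A.3 Proof of Lemma 3.3

**Outline.** We first solve an idealized problem, in which a quota $\beta$ moves negative points by exactly $v_-(\beta)$ and positive points by exactly $v_+(\beta)$. We then vary $n$ parameters of the solution to cancel the error of this idealization. Taking $C_1$ large forces $\Lambda$ to exceed any given constant.

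**Preparation.** Let $d=v_+-v_-$. By Lemma 3.1(b), $d(\beta)=\int(F'_\beta-1)\,dx$, so $d(\beta_c)<0<d(\beta_e)$. Both $d$ and $v_+$ are $C^1$ and nonconstant on $(0,1)$. Choose nondegenerate compact intervals $J,J'\subset(0,1)$ on which $d'$ and $v_+'$, respectively, do not vanish.

Fix an integer $m$ such that the intervals $m\,d(J)$ and $m\,v_+(J')$ have length at least $2M+2$. The *core* of either interval is what remains after removing length $1$ from each end. Since $|d|\le2M$, we can write
$$\gamma_i(z')-\gamma_i(z)=k_i\,d(\mu_i)+m\,d(\nu_i)\qquad(1\le i<n).$$
Here $\mu_i\in\{\beta_c,\beta_e\}$, the integer $k_i\ge0$ is $O(1+\gamma_i(z)+\gamma_i(z'))$, and $\nu_i\in J$ has $m\,d(\nu_i)$ in the core.

**The idealized trajectory.** Start from $z$. In stage $i=1,\dots,n-1$, play $\mu_i$ a total of $k_i$ times and then $\nu_i$ a total of $m$ times. Before each of these plays, insert shifts that bring the midpoint of gap $i$ into $I$.

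By induction over the plays, each one changes only gap $i$, by the value of $d$ at the quota played. This gap moves monotonically from $\gamma_i(z)$ to within $2Mm$ of $\gamma_i(z')$, and then monotonically to $\gamma_i(z')$. It is always at least $\Lambda-2Mm$. So at each play the origin lies in gap $i$, which continues the induction, and
$$\text{every point is at distance at least }\Lambda/3+2\text{ from the origin}.\tag{1}$$

In stage $n$, shift to the right until the lowest point is at least $\Lambda/3+2+Mm$. Then play a quota $\nu_n\in J'$, chosen below, $m$ times. All points move together, and (1) holds at these plays too.

The number $T$ of rounds so far is $O(Z)$. Indeed, there are $O(Z)$ plays, with $O(1)$ shifts between consecutive plays of a stage. Passing from stage $i$ to stage $i+1<n$ takes $O(1+\gamma_i(z')+\gamma_{i+1}(z))$ shifts. Entering the first and last stages takes $O(Z)$.

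Finish with $H-T$ shifts. Their net displacement can be any term of a progression with step $A+B\le2M$ from $-(H-T)B$ to $(H-T)A$. Before the plays of $\nu_n$, the lowest point is within $O(Z)$ of $z_1'$. For $H\ge C_1Z$, we can therefore choose these shifts and $\nu_n$ so that the trajectory ends at $z'$ and $m\,v_+(\nu_n)$ lies in the core.

**Perturbation.** Let $Q=[-r,r]^{n-1}\times[-1,1]$, where $r=c/n\le1$. For $s\in Q$, move $\nu_i$ within $J$ so that $m\,d(\nu_i)$ increases by $s_i$, for each $i<n$. Move $\nu_n$ within $J'$ so that $m\,v_+(\nu_n)$ increases by $s_n$. Keep all other rounds fixed. The resulting word $w_s$ depends continuously on $s$.

Let $\hat x^s$ be the trajectory from $z$ with increments $v_\pm$ evaluated at the new quotas, each point using the same signs as before. The quotas are Lipschitz in $s$, and $v_\pm$ are Lipschitz on $J$. For small $c$, the first $n-1$ stages thus displace each point by at most $1/2$ from the idealized trajectory. Stage $n$ adds at most $1$. At the end,
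$$\gamma_i(\hat x^s)=\gamma_i(z')+s_i\quad(i<n),\qquad|\hat x^s_1-z_1'-s_n|\le\tfrac12.$$

**The true trajectory.** Apply $w_s$ to $z$. As long as the true trajectory is within $1/2$ of $\hat x^s$, it is within $2$ of the idealized one. By (1), each point then has the assumed sign and absolute value at least $\Lambda/3$ at every play. By Lemma 3.1(b), its increment differs from that of $\hat x^s$ by $O(e^{-\Lambda/3})$. Shifts add no error.

By induction, the total error is at most $\eta=O(Ze^{-\Lambda/3})$. The hypothesis gives $\eta<r/2$ when $C_1$ is large. Define
$$E_i(s)=\gamma_i(w_s(z))-\gamma_i(z')\quad(i<n),\qquad E_n(s)=w_s(z_1)-z'_1.$$
Then
$$|E_i(s)-s_i|\le2\eta<r,\qquad |E_n(s)-s_n|\le\tfrac12+\eta<1.\tag{2}$$
So $s\mapsto s-E(s)$ maps $Q$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point $E(s)=0$, which means $w_s(z)=z'$. ∎

**Finite thresholds.** Replace the quotas $0$ and $1$ by $\varepsilon$ and $1-\varepsilon$ in $u$, $u'$ and $w_s$. For small $\varepsilon$, this changes $z$, $z'$ and $E$ arbitrarily little, uniformly on $Q$. The strict bounds $r$ and $1$ in (2) remain valid, so Theorem 3.4(i) holds with finite thresholds.

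### A.4 Proof of Theorem 3.7

Fix $\alpha\in(0,1)$. By Hölder's inequality and Assumption 3.6, the probability of any set under either $\varphi_y$ is at most a constant times the $\alpha$-th power of its probability under the other. Applying this to the interval between two thresholds gives
$$|h(f)-h(\tilde f)|\le C\min\big(|f-\tilde f|,\ |R(f)-R(\tilde f)|\big)^\alpha.\tag{3}$$

For the lower bounds, consider a trajectory from $q$ to $q'$ with distortion $\Delta$. Label two groups so that $x_1[0]<x_2[0]$ and $x_1[H]\ge x_2[H]$. For reordering, choose them so that the second inequality is strict.

**Lower bound in (i).** Let $\beta[t]$ be the acceptance rate of group 1, and put $w_{s,t}=F_{\beta[t-1]}\circ\dots\circ F_{\beta[s]}$. Then $x_1[t]=w_{s,t}(x_1[s])$.

The acceptance rate of group 2 differs from $\beta[t]$ by at most $\sqrt{2\Delta}$. Within one group, a change in acceptance rate is a convex combination of the changes in $f$ and $R(f)$, which have the same sign. Hence (3) gives
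$$\big|x_2[t+1]-F_{\beta[t]}(x_2[t])\big|\le C\Delta^{\alpha/2}.$$

Fix $\varepsilon>0$. By the definition of $\lambda_c$ and $\lambda_e$, every word of length $k$ has derivative between $C^{-1}e^{-(\lambda_c+\varepsilon)k}$ and $Ce^{(\lambda_e+\varepsilon)k}$. Let $\tau=H$ for parity and $\tau=\lfloor H\lambda_e/(\lambda_c+\lambda_e)\rfloor$ for reordering.

Suppose $x_2[\tau]\le x_1[\tau]$, as is always the case for parity. The sequence $w_{0,t}^{-1}(x_2[t])$, for $0\le t\le\tau$, starts at $x_2[0]$ and ends at or below $x_1[0]$. Summing its increments gives
$$x_2[0]-x_1[0]\le CH\Delta^{\alpha/2}e^{(\lambda_c+\varepsilon)\tau}.$$
Otherwise the sequence $w_{t,H}(x_2[t])$, for $\tau\le t\le H$, starts above $x_1[H]$ and ends at $x_2[H]$. This gives
$$x_1[H]-x_2[H]\le CH\Delta^{\alpha/2}e^{(\lambda_e+\varepsilon)(H-\tau)}.$$
In either case, $\Delta^{\alpha/2}\ge cH^{-1}e^{-(\lambda+\varepsilon)H}$. The bound follows because $\varepsilon>0$ and $\alpha<1$ are arbitrary.

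**Upper bound in (i).** Fix $0<\varepsilon<\min(\lambda_c,\lambda_e)$. We first find words $w_c,w_e$ that fix $0$ and satisfy
$$-\log w_c'(0)>(\lambda_c-\varepsilon)|w_c|,\qquad\log w_e'(0)>(\lambda_e-\varepsilon)|w_e|.\tag{4}$$

By Lemma 3.1(c), choose $K$ such that $|\log F'_\beta(x)|\le\varepsilon/4$ for all $\beta$ and $|x|>K$. For large $k$, take a word of length $k$ and a point at which its log-derivative is at least $(\lambda_e-\varepsilon/4)k$. Some step of this orbit must start in $[-K,K]$. Keep only the steps from the first such step to the last. Their total log-derivative is at least $(\lambda_e-\varepsilon/2)k$.

This segment has endpoints in $[-K-M,K+M]$. By Theorem 3.4(i) with $n=1$, words of bounded length lead from $0$ to its start and from its end to $0$. Adding them changes the length and the log-derivative by $O(1)$. For large $k$ we obtain $w_e$. The construction of $w_c$ is the same with signs reversed.

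By (4), there is a symmetric interval $\Omega$ around $0$ on which
$$|w_c(y)|\le e^{-(\lambda_c-\varepsilon)|w_c|}|y|,\qquad|w_e^{-1}(y)|\le e^{-(\lambda_e-\varepsilon)|w_e|}|y|.$$
Choose $z,z'\in\Omega^n$ with the rankings of $q,q'$, taking $z'=0$ for parity. Follow the route
$$x\ \to\ z\ \to\ w_c^{\,j}(z)\ \dashrightarrow\ w_e^{-k}(z')\ \to\ z'\ \to\ x',$$
where the dashed arrow is a single round and all other arrows use quotas. By Theorem 3.4(i), the first and last arrows can take any sufficiently large number of rounds. We can thus make the total exactly $H$, with $j|w_c|=\tau-O(1)$ and $k|w_e|=H-\tau-O(1)$.

Both ends of the dashed arrow then have norm at most $\eta=O(e^{-(\lambda-\varepsilon)H})$. Since $h'(f^*)\ne0$, this move is realized by rates $f_g=f^*+O(\eta)$. In that round $q_g=\frac12+O(\eta)$, so the acceptance rates differ by $O(\eta)$. The distortion is $O(\eta^2)$.

**Lower bound in (ii).** Consider a round $t$ before the first time at which $x_2\le x_1$. In it, $x_2-x_1$ decreases by $h(f_1)-h(f_2)$. We claim that this is at most $C\mathscr D[t]^{\alpha/2}$.

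For EOp and EO, the claim follows from (3). For DP with $L\le\kappa$, the function $h$ is decreasing, so we may assume $f_2>f_1$. Since $q_2>q_1$ and $R(f_2)\ge f_2$,
$$\beta_2-\beta_1\ge q_1\big(R(f_2)-R(f_1)\big)+(1-q_1)(f_2-f_1),$$
and (3) applies again.

Summing over rounds and using Jensen's inequality gives $x_2[0]-x_1[0]\le CH(\Delta/H)^{\alpha/2}$. Thus $\Delta\ge cH^{1-2/\alpha}$ for every $\alpha<1$.

**Upper bound in (ii).** Reject everyone for $H-k$ rounds. In each of the remaining $k$ rounds, give group $g$ a threshold with
$$h(f_g)=-B+s_g/k,\qquad s_g=x_g'-x_g-(H-k)A+kB.$$
The final state is $x'$. Choose $k$ so that $\min_gs_g\in[0,A+B)$. Then $k=HA/(A+B)+O(1)$, and every $s_g$ is nonnegative and $O(1)$.

By Lemma 3.1(e), for large $H$ such thresholds exist with $1-f_g=O(1/H)$. Since $f_g\le\beta_g\le R(f_g)\le1$, all three disparities are $O(H^{-2})$ in each round. The distortion is $O(1/H)$. ∎

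### A.5 Proof of Theorem 3.8

**Part (i).** Write $x_g[t+1]=F_{\beta[t]}(x_g[t])+\xi_g[t]/\sqrt N$. Given the past, the $\xi_g[t]$ are independent. For large $N$, uniformly over states in a compact set, they have two properties.

- By Hoeffding's inequality, $\Pr(|\xi_g|>s)\le2e^{-cs^2}$ for $s\le\sqrt N$.
- By the Berry–Esseen theorem, for each fixed $S$, every unit interval in $[-S,S]$ has probability bounded away from zero.

Replace $\xi_g$ by $0$ whenever $|\xi_g|>\log N$. Both properties persist. The modified process below stays in a compact set and runs for $O(\log N)$ rounds, so it agrees with the true process with probability $1-o(1)$.

By *running* a quota $\beta$ we mean the following rule: play $0$ if $x_1<-M$, play $1$ if $x_1>M$, and otherwise play $\beta$. For large $N$, this keeps $x_1$ bounded and plays $\beta$ at least once in every $\ell$ rounds, for a constant $\ell$.

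We make a bounded number of attempts, each with the three steps below. Throughout, the diameter of the state is at most its initial value plus $b+3$. Indeed, only noise increases it in Steps 1 and 2, and Step 3 stops once it reaches $1$. All points thus lie in a fixed compact interval. On that interval $F'_{\beta_c}\le1-c$, $F'_{\beta_e}\ge1+c$, and $\log F'_{\beta_e}$ is Lipschitz.

*Step 1.* Run $\beta_c$ for $C\log N$ rounds. Each round multiplies the diameter by at most $1$ and then adds at most $2\max_g|\xi_g|/\sqrt N$. At least once in every $\ell$ rounds, the multiplier is at most $1-c$. For large $C$, summing the geometric series bounds the expected final diameter by $C_2/\sqrt N$. With probability at least $1/2$, the diameter is at most $2C_2/\sqrt N$.

*Step 2.* Run $\beta_c$ for one more round. Let $K\ge1$ be a constant chosen below. By the second property of the noise, with probability at least $p_0(K)>0$ the new state has the ranking of $q'$ and all gaps in $[K/\sqrt N,\,3K/\sqrt N]$.

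*Step 3.* Run $\beta_e$ until the diameter reaches $1$, or until $C\log N$ rounds have passed. For a large constant $C_3$, with probability at least $1/2$ we have $\max_g|\xi_g|\le C_3j$ in the $j$-th round of this step, for all $j$. Assume this event.

Let $\gamma_i[j]$ be the $i$-th gap after $j$ rounds, with groups ordered as in $q'$. Let $P_i[j]$ be the product of the secant slopes, across this gap, of the first $j$ maps played. Each factor is at least $1$, and at least one in every $\ell$ is at least $1+c$. Therefore
$$\left|\frac{\gamma_i[j]}{P_i[j]}-\gamma_i[0]\right|\le\frac{2C_3}{\sqrt N}\sum_{k\ge1}k(1+c)^{-\lfloor k/\ell\rfloor}\le\frac K{2\sqrt N},$$
where we choose $K$ to make the last inequality hold. It follows that
$$\frac K2\,P_i[j]\le\sqrt N\,\gamma_i[j]\le\frac{7K}2\,P_i[j].\tag{5}$$

So the ranking persists, and the diameter reaches $1$ within $C\log N$ rounds if $C$ is large. By (5) and the geometric growth of the $P_i$, the diameters during this step sum to $O(1)$. In any round, the logarithms of two secant slopes differ by at most a constant times the diameter. The final products $P_i$ therefore agree up to constant factors. By (5), all final gaps are at least a constant $\delta_0>0$.

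Call an attempt successful if it ends with the ranking of $q'$ and gaps at least $\delta_0$. Success is observable and has conditional probability at least $p_0/4$. A bounded number of attempts thus yields a success with probability at least $1-\varepsilon/3$.

After the first success, play the word from Theorem 3.4(i) that maps the current state to $q'$. Its length is bounded and its maps are Lipschitz. With probability at least $1-\varepsilon/3$, the noise displaces the endpoint by $O(1/\sqrt N)$. Every round uses a quota, so the distortion is zero.

**Part (ii).** By Hoeffding's inequality, with probability $1-o(1)$ all sampling errors in the rates are at most $N^{-2/5}$ during the first $c\log N$ rounds. On this event, for small $c$ and large $N$, induction gives
$$|x_g[t]|\le\|x[0]\|+(M+1)t\le\tfrac1{10}\log N,$$
with each sampling error at most $N^{-1/4}$ in log-odds. Here we used $dx/dq\le4e^{|x|}$.

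By Lemma 3.1(a), a positive difference $\gamma=x_g-x_{g'}$ satisfies $\gamma[t+1]\ge\gamma[t]/(1+a)-2N^{-1/4}$. If also $c\log(1+a)<1/4$, a second induction gives
$$\gamma[t]\ge(1+a)^{-t}\gamma[0]-2tN^{-1/4}>0\qquad(t\le c\log N).\qquad∎$$

### A.6 Preliminary Results: Proof of Lemma 3.1

**The function $h$.** We have
$$h'(f)=\frac{S(f)}{(1+aR(f))(1+bf)},\qquad S(f)=aR'(f)(1+bf)-b(1+aR(f)).$$
Since $S'=aR''(f)(1+bf)$ and $R'$ is strictly decreasing, $S$ is strictly decreasing. Also $S(0+)=aL-b$. Hence $h'<0$ throughout $(0,1)$ if $L\le\kappa$. If $L>\kappa$, then $h'$ is first positive and then negative, because $h(1)<h(0)$. Together with $h(0)>0>h(1)$, this proves (e).

**The maps.** The claims about shifts are immediate, so let $\beta\in(0,1)$. Write $f=f(x,\beta)$, $R=R(f)$ and $R'=R'(f)$. As $x$ increases, $f$ decreases from $\beta$ to $R^{-1}(\beta)$. By the implicit function theorem, $F_\beta$ is $C^2$ and
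$$F_\beta'(x)=1-h'(f)\,\frac{q(1-q)(R-f)}{qR'+1-q}.\tag{6}$$
With $p=qR'/(qR'+1-q)$, this becomes
$$F_\beta'(x)=1-p(1-q)\frac{a(R-f)}{1+aR}+(1-p)\,q\,\frac{b(R-f)}{1+bf}.\tag{7}$$

(a) The two nonconstant terms in (7) have size at most $a/(1+a)$ and $b$, which gives the bounds on $F'_\beta$. Each of $q,f,R,p$ is monotone in $x$ with values in $[0,1]$; for $p$, note that its odds are $e^xR'(f)$. Expression (7) is a smooth function of these four variables on $[0,1]^4$. The total variation of $F'_\beta$ is therefore bounded in terms of $a$ and $b$. So is that of $\log F'_\beta$, since $F'_\beta\ge1/(1+a)$.

(b) Here $f$ stays in a compact subset of $(0,1)$, and $q(1-q)\le e^{-|x|}$. Thus (6) gives the first estimate. Integrating from $\pm\infty$ gives the second.

(c) Fix $\varepsilon>0$ and let $q\to0$. The last term of (7) is at most $bq$. The middle term has size at most $aR(\varepsilon)$ if $f\le\varepsilon$, and at most $aqR'(\varepsilon)/(1-q)$ otherwise.

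Now let $q\to1$. The middle term has size at most $a(1-q)$. The last term is at most $b\varepsilon$ if $f\ge1-\varepsilon$, and at most $b(1-q)/(qR'(1-\varepsilon))$ otherwise. None of these bounds involves $\beta$, and $\varepsilon$ is arbitrary.

(d) By (6), $F'_\beta-1$ has the sign of $-h'(f)$, where $R^{-1}(\beta)<f<\beta$. For $\beta$ near $1$, this whole range has $h'<0$. For $\beta$ near $0$ and $L>\kappa$, it has $h'>0$. For $L\le\kappa$, we have $h'<0$ everywhere. ∎
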